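# Identifiability and Falsifiability: A Correction and a Short Proof of the Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Cademartori's theorem that a sufficiently large Bayesian model expansion cannot improve both identifiability and falsifiability. The theorem is false as literally stated, so no proof of that statement can be given. Its threshold, a contraction coefficient, describes two datasets that share only the base parameters, whereas replicated data share the expansion parameters too. We give an exactly computable counterexample and show that no threshold below 1 depending only on that coefficient can work. With a corrected threshold, the full conclusion holds for arbitrary expansions and follows in three lines from the chain rule for mutual information. The corrected threshold is sharp, and the result contains the original theorem in every model for which the original argument is valid.

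## 1 Introduction

Adding parameters to a Bayesian model can make the existing parameters harder to learn and the model harder to check. Cademartori (2023), henceforth [C], measures these two effects by mutual informations. The main result of [C] asserts that, once an *expansion ratio* reaches a *contraction coefficient*, the two measures cannot both improve. Its proof bounds a conditional mutual information using a strong data processing inequality, and then treats the two directions of the trade-off separately. We ask two questions.

**(Question 1) How much of this argument is needed?** In particular, does the trade-off depend on strong data processing?

**(Question 2) Which threshold forces the trade-off?** In particular, is it the contraction coefficient?

Theorem 1 answers the first question: both directions follow from one linear inequality, which needs only the chain rule and nonnegativity. Proposition 1 answers the second. The contraction coefficient is not a valid threshold in general, and the threshold of Theorem 1 cannot be lowered.

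### 1.1 Model Expansion

The setting is that of [C]. A base model $f_{\rm b}(y,\theta)$ is a joint density for data $Y\in\mathbb R^n$ and parameters $\Theta\in\mathbb R^d$.

**Definition 1 (Model Expansion).** A model $f(y,\theta,\lambda)$ with further parameters $\Lambda\in\mathbb R^k$ *expands* $f_{\rm b}$ if $f_{\rm b}(y,\theta)=f(y,\theta\mid\lambda_0)$ for some $\lambda_0\in[-\infty,\infty]^k$. Infinite coordinates are read as limits in distribution.

### 1.2 Identifiability and Falsifiability

Identifiability is measured by how much the data teach us about $\Theta$. Falsifiability is measured by how little a replicated dataset would then add to our knowledge of all the parameters. If a replicate adds little, the fitted model is nearly committed to one sampling distribution, which can be checked against the data.

### 1.3 Related Work

The measures, the expansion ratio and the form of the trade-off are due to [C]. We refer throughout to the revised version of that paper, whose Theorem 1 is restated in Section 3.2. The July 2023 version has a different main result, based on Fisher information.

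Our proof keeps two ingredients of [C]: the chain-rule decomposition of the falsifiability measure, and the fact that a second observation is no more informative than the first. The latter goes back to Lindley (1956). The formula for our threshold also occurs in the regression computations of [C], where it is treated as equal to a lower bound on the contraction coefficient. The two quantities differ in general.

Ebrahimi, Soofi and Soyer (2010, equations (9) and (23)) show how the relation between parameter information and predictive information changes when observations are conditionally dependent. This is the distinction behind our correction. The contraction coefficient is built on the $F_I$ curve of Calmon, Polyanskiy and Wu (2018). Our counterexample uses the standard erasure-channel identity recorded in their Section 2, which we reprove. We know of no earlier correction or alternative proof of the trade-off.

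### 1.4 Outline of Paper

Section 2 describes a small expansion in which both measures improve. Section 3 defines the quantities and proves the corrected trade-off. Section 4 verifies and generalizes the example, and Section 5 concludes. The appendix gives a valid threshold in terms of a different contraction coefficient.

### 1.5 Notation

We write $I(U,V\mid W)$ for conditional mutual information and $H$ for discrete entropy, both in bits. The subscript ${\rm b}$ marks the base model, and unmarked quantities refer to the expansion.

Two copies of the data must be kept apart:

- The *replicate* $Y^{\rm rep}$ is a conditionally independent copy of $Y$ given **all** parameters of the model. In the expansion it shares both $\Theta$ and $\Lambda$ with $Y$, as in the definition of falsifiability in [C].
- The copy $Y'$ is a conditionally independent copy of $Y$ given $\Theta$ **alone**. It is generated with a fresh value of $\Lambda$.

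Both $(Y^{\rm rep},\Theta)$ and $(Y',\Theta)$ have the law of $(Y,\Theta)$.

## 2 A Toy Erasure Example

An instrument reads an unknown fair bit $S$. In the base model, each reading displays $S$ with probability $1/4$ and is otherwise blank. The expansion adds two unknowns, independent of $S$ and of each other: the instrument's mode $M$ and a second fair bit $B$. Every reading reports the mode.

| Mode | Prior probability | Display |
|---|---|---|
| 0 (base model) | $1/4$ | $S$ with probability $1/4$, otherwise blank |
| 1 | $1/4$ | always $S$ |
| 2 | $1/2$ | $B$ with probability $1/4$, otherwise blank |

The chance of learning $S$ from one reading rises from $1/4$ to $5/16$, so identifiability improves. The chance that a second reading reveals a new bit falls from $3/16$ to $9/64$, because this never happens in mode 1. So falsifiability improves too.

Section 4 shows that the expansion ratio here is $1/2$ and the contraction coefficient is $5/16$. The hypotheses of Theorem 1 of [C] therefore hold, while its conclusion fails.

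## 3 The Trade-Off and Its Threshold

The example suggests that the threshold should describe what a second reading adds when the mode stays fixed.

**Informal Theorem 1.** *Suppose that, after the data are seen, a replicate teaches us $1-\rho$ times as much about $\Theta$ as the data did, with $\rho<1$. Then an expansion ratio of at least $\rho$ forces a trade-off.*

### 3.1 Information-Theoretic Background

We use two textbook facts (Cover and Thomas, 2006; see Gray, 2011, for general alphabets). First, $I(U,V\mid W)\ge0$, with equality exactly when $U$ and $V$ are independent given $W$. Second, the chain rule states that

$$I(U,(V_1,V_2)\mid W)=I(U,V_1\mid W)+I(U,V_2\mid W,V_1).$$

### 3.2 Definitions of Quantities for Theorem 1

#### 3.2.1 Identifiability, Falsifiability and Expansion Measures

**Definition 2 (Measures of [C]).** The identifiability and falsifiability mutual informations are

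$$\begin{aligned}
I^{id}_{\rm b}&=I_{\rm b}(Y,\Theta), & I^{fa}_{\rm b}&=-I_{\rm b}(Y^{\rm rep},\Theta\mid Y),\\
I^{id}&=I(Y,\Theta), & I^{fa}&=-I(Y^{\rm rep},(\Theta,\Lambda)\mid Y).
\end{aligned}$$

The expansion ratio is

$$R=\frac{I(Y^{\rm rep},\Lambda\mid Y,\Theta)}{-I^{fa}_{\rm b}}.$$

The *trade-off* is the pair of implications

$$I^{id}\ge I^{id}_{\rm b}\implies I^{fa}\le I^{fa}_{\rm b},
\qquad
I^{fa}\ge I^{fa}_{\rm b}\implies I^{id}\le I^{id}_{\rm b}.\tag{1}$$

The numbers $I^{id}$ and $-I^{fa}_{\rm b}$ serve as denominators, both here and in [C], so we take them to be positive and finite. If $I^{id}_{\rm b}=\infty$ or $I^{fa}=-\infty$, then one measure strictly decreases and (1) holds trivially. We therefore assume that all four measures are finite.

#### 3.2.2 Expansion Threshold

**Definition 3 (Contraction Coefficient, [C]).** Let

$$\eta_f=\frac{\sup I(U,Y)}{I^{id}},\qquad \eta_f^*=\frac{I(Y',Y)}{I^{id}}.$$

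The supremum runs over all Markov chains $U\to\Theta\to Y$ whose last step is the marginal likelihood $f(y\mid\theta)$. The law of $(U,\Theta)$ is arbitrary, subject to $I(U,\Theta)\le I^{id}$ and $\mathbb E\|\Theta\|^2\le\mathbb E_f\|\Theta\|^2$.

Taking the original prior and $U=Y'$ shows that $\eta_f^*\le\eta_f$. The statement in [C] is as follows.

**Claim ([C], Theorem 1).** *If $\eta_f<1$ and $R\ge\eta_f$, then (1) holds.*

We use the following threshold in its place.

**Definition 4 (Replication Threshold).**

$$\rho=1-\frac{I(Y^{\rm rep},\Theta\mid Y)}{I^{id}}.$$

### 3.3 Main Result

**Theorem 1 (Corrected Trade-Off).** *Let $f$ be any expansion of $f_{\rm b}$. If $\rho<1$ and $R\ge\rho$, then*

$$I^{fa}_{\rm b}-I^{fa}\ \ge\ (1-\rho)\,\big(I^{id}-I^{id}_{\rm b}\big).\tag{2}$$

*In particular, both implications in (1) hold.*

*Proof.* Put $c=-I^{fa}_{\rm b}>0$. In the base model, $Y$ and $Y^{\rm rep}$ are independent given $\Theta$, so the chain rule gives

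$$c=I_{\rm b}(Y^{\rm rep},\Theta\mid Y)\le I_{\rm b}(Y^{\rm rep},(\Theta,Y))=I^{id}_{\rm b}.\tag{3}$$

In the expansion, the chain rule gives

$$-I^{fa}=I(Y^{\rm rep},\Theta\mid Y)+I(Y^{\rm rep},\Lambda\mid Y,\Theta)=(1-\rho)I^{id}+Rc.\tag{4}$$

Subtracting $c$, and using first $R\ge\rho$ and then (3), we obtain

$$I^{fa}_{\rm b}-I^{fa}\ \ge\ (1-\rho)(I^{id}-c)\ \ge\ (1-\rho)(I^{id}-I^{id}_{\rm b}).\qquad\blacksquare$$

*Remarks.*

1. The proof needs no $F_I$ curve, moment assumption, differential entropy or division into cases.
2. Inequality (2) is stronger than (1): each bit of identifiability gained costs at least $1-\rho$ bits of falsifiability.
3. When $\rho=1$ and $R\ge1$, the same proof gives $I^{fa}\le I^{fa}_{\rm b}$, so the first implication still holds.

#### 3.3.1 Implications for the Original Thresholds

One more use of the chain rule connects $\rho$ to the quantities in [C].

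**Corollary 1.** *The trade-off (1) holds whenever $t<1$ and $R\ge t$, for either of the following choices of $t$:*

*(a) $t=I(Y^{\rm rep},Y)/I^{id}$, in any expansion;*

*(b) $t=\eta_f^*$ or $t=\eta_f$, in any expansion satisfying*

$$I(Y^{\rm rep},\Theta\mid Y)\ge I(Y',\Theta\mid Y).\tag{5}$$

*Proof.* By Theorem 1, it suffices to show that $\rho\le t$. For $V=Y^{\rm rep}$ or $V=Y'$,

$$I^{id}=I(V,\Theta)\le I(V,(Y,\Theta))=I(V,Y)+I(V,\Theta\mid Y).$$

Taking $V=Y^{\rm rep}$ gives (a). Taking $V=Y'$ and applying (5) gives $\rho\le\eta^*_f\le\eta_f$. $\blacksquare$

Condition (5) holds with equality if $Y=(Y_1,Y_2)$ with $(Y_1,\Theta)$ independent of $(Y_2,\Lambda)$, since both sides then equal $I(Y_1^{\rm rep},\Theta\mid Y_1)$. After a rotation of the data, this covers the orthonormal regression example of [C].

#### 3.3.2 The Gap in the Original Argument

The proof in [C] applies to the expanded model a lemma asserting that

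$$I(Y^{\rm rep},\Theta\mid Y)\ge(1-\eta_f)\,I^{id}.\tag{6}$$

Inequality (6) says exactly that $\rho\le\eta_f$. Thus Theorem 1 yields the Claim, word for word, in every model for which (6) is true.

The derivation of (6) in [C] assumes that $Y$ and $Y^{\rm rep}$ are independent given $\Theta$. Under that assumption (5) is an equality, so Corollary 1(b) also proves the Claim. The assumption is correct in the base model. In an expansion, however, every measurable set $A$ satisfies

$$\operatorname{Cov}\big(\mathbf 1_A(Y),\mathbf 1_A(Y^{\rm rep})\mid\Theta\big)=\operatorname{Var}\big(\mathbb P(Y\in A\mid\Theta,\Lambda)\mid\Theta\big).$$

The assumption therefore forces $Y$ to be independent of $\Lambda$ given $\Theta$, and hence $R=0$. The next section shows that no other argument can close this gap.

## 4 Example Computations

We now place the example of Section 2 in a family whose information quantities can all be computed exactly.

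### 4.1 Models

Choose $p,q,r,s\in(0,1)$ with

$$q<s,\qquad p<1-r,\qquad p<1-s.\tag{7}$$

The weights $w_0=p$, $w_1=s-pq$ and $w_2=1-p-s+pq$ are positive and sum to 1.

Let $\Theta,\Lambda_1,\Lambda_2$ be independent standard normal variables, and put $\Lambda=(\Lambda_1,\Lambda_2)$. The likelihood depends on them only through three discrete variables:

- $S=\mathbf 1\{\Theta>0\}$, a fair bit.
- $M\in\{0,1,2\}$, a step function of $\Lambda_1$ with $\mathbb P(M=j)=w_j$, equal to 0 near $\Lambda_1=0$.
- $B$, a finite-valued step function of $\Lambda_2$ with $H(B)=r/w_2$. This exists because entropy on $m$ symbols takes every value in $[0,\log_2m]$.

The data are $Y=(M,D)$, where the display $D$ is generated as follows.

- If $M=0$, then $D=S$ with probability $q$, and $D$ is otherwise blank.
- If $M=1$, then $D=S$.
- If $M=2$, then $D=B$ with probability $q$, and $D$ is otherwise blank.

The base model is obtained at $\lambda_0=(0,0)$, where $M=0$. Both models give $\Theta$ the same prior.

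The data are discrete, which [C] permits. If a Lebesgue density is preferred, code each reading as an integer and add independent uniform noise on $[0,1)$. This changes none of the quantities below.

### 4.2 Effect on Identifiability/Falsifiability

Each reading reveals $M$. For each of $S$ and $B$, it either displays the value or leaves the distribution unchanged. Whether a value is displayed is independent of $(S,B)$. Each mutual information in Definition 2 is therefore computed by multiplying the entropy of $S$ or $B$ by the probability that it is newly displayed.

In the base model, $Y$ displays $S$ with probability $q$, and only the replicate does so with probability $q(1-q)$. Hence

$$I^{id}_{\rm b}=q,\qquad I^{fa}_{\rm b}=-q(1-q).$$

In the expansion, $Y$ displays $S$ with probability $pq+w_1=s$. The replicate can newly display $S$ only in mode 0, and $B$ only in mode 2. Hence

$$\begin{aligned}
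I^{id}&=s,\\
I(Y^{\rm rep},\Theta\mid Y)&=p\,q(1-q),\\
I(Y^{\rm rep},\Lambda\mid Y,\Theta)&=w_2\,q(1-q)H(B)=r\,q(1-q).
\end{aligned}$$

By (7), both measures strictly improve:

$$I^{id}=s>q=I^{id}_{\rm b},\qquad I^{fa}=-(p+r)\,q(1-q)>I^{fa}_{\rm b}.\tag{8}$$

The same formulas give

$$R=r,\qquad \rho=1-\frac{p\,q(1-q)}{s}.\tag{9}$$

### 4.3 Comparison with Theorem 1

**Proposition 1 (Counterexample and Sharpness).** *There are expansions with $I^{id}>I^{id}_{\rm b}$ and $I^{fa}>I^{fa}_{\rm b}$ of each of the following kinds:*

*(a) $R=r$ and $\eta_f=\eta_f^*=s$, for any prescribed $r,s\in(0,1)$;*

*(b) $R=r$ and $\rho=\rho_0$, for any prescribed $0<r<\rho_0<1$.*

*Proof.* (a) Choose $p$ and $q$ small enough that (7) holds. By (8) and (9), only the contraction coefficients remain to be computed.

Let $N$ be the reading $Y$ with any displayed value of $S$ replaced by a fixed placeholder. Under $f(y\mid\theta)$, the law of $N$ does not depend on $\theta$. So in any chain $U\to\Theta\to Y$ with this last step, and under any prior, $N$ is independent of $(U,\Theta)$.

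The placeholder occurs with probability $s$. Given a value of $N$ containing it, $Y$ is equivalent to $S$. Given any other value of $N$, $Y$ is constant. Therefore

$$I(U,Y)=I(U,Y\mid N)=s\,I(U,S)\le s\,I(U,\Theta).$$

This gives $\eta_f\le s$. For the original prior and $U=Y'$, we have $I(U,S)=s=I^{id}$, so $\eta^*_f=s$. Since $\eta^*_f\le\eta_f$, both equal $s$.

(b) Fix $p\in(1-\rho_0,\,1-r)$ and set $s=pq(1-q)/(1-\rho_0)$. As $q\to0$, we have $s\to0$ and $s/q\to p/(1-\rho_0)>1$. Hence (7) holds for small $q$, and (8) and (9) give the result. $\blacksquare$

Taking $r\ge s$ in (a) refutes the Claim, as well as its variant with $\eta_f^*$. Section 2 is the case $p=q=1/4$, $s=5/16$, $r=1/2$, for which

$$\eta_f=\tfrac5{16}\ <\ R=\tfrac12\ <\ \rho=\tfrac{17}{20}.$$

In that case the left side of (6) is $12/256$ and the right side is $55/256$.

Part (a) shows more generally that, whatever the value of $\eta_f\in(0,1)$, no threshold below 1 can be deduced from that value alone. For $R>1$ no coefficient is needed, since (4) already gives $I^{fa}<I^{fa}_{\rm b}$. Part (b) shows that the threshold in Theorem 1 cannot be lowered at any $\rho\in(0,1)$.

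## 5 Conclusions

The trade-off proposed in [C] holds once its threshold is computed from the same replicate that defines falsifiability. It then follows from the chain rule, with an explicit rate of exchange between the two measures. The original threshold remains valid under condition (5), but not in general.

Like the contraction coefficient, $\rho$ may be hard to compute in realistic models. It would be useful to know which common expansions satisfy (5).

## References

Cademartori, C. (2023). Identifiability and falsifiability: Two challenges for Bayesian model expansion. arXiv:2307.14545, revised version. Cited as [C].

Calmon, F. P., Polyanskiy, Y. and Wu, Y. (2018). Strong data processing inequalities for input constrained additive noise channels. *IEEE Transactions on Information Theory* 64(3). arXiv:1512.06429.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

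Ebrahimi, N., Soofi, E. S. and Soyer, R. (2010). On the sample information about parameter and prediction. *Statistical Science* 25(3), 348–367.

Gray, R. M. (2011). *Entropy and Information Theory*, 2nd ed. Springer.

Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Annals of Mathematical Statistics* 27(4), 986–1005.

## Appendix A: A Threshold from the Full Likelihood

The contraction argument of [C] is valid when applied to the full parameter $\Phi=(\Theta,\Lambda)$, and it then leads to a different threshold. Suppose that $I(Y,\Phi)<\infty$. Define $\bar\eta$ as in Definition 3, with $\Phi$ in place of $\Theta$ and $I(Y,\Phi)$ in place of $I^{id}$.

**Proposition 2.** *If $\bar\eta<1$ and $R\ge\bar\eta/(1-\bar\eta)$, then (1) holds.*

*Proof.* Again put $c=-I^{fa}_{\rm b}$. Since $Y$ and $Y^{\rm rep}$ are independent given $\Phi$,

$$Rc\le I(Y^{\rm rep},(\Lambda,Y)\mid\Theta)=I(Y,\Lambda\mid\Theta)=I(Y,\Phi)-I^{id}.$$

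For the same reason, $U=Y^{\rm rep}$ is admissible in the definition of $\bar\eta$. Thus

$$\begin{aligned}
-I^{fa}&=I(Y,\Phi)-I(Y^{\rm rep},Y)\\
&\ge(1-\bar\eta)\,I(Y,\Phi)\\
&\ge(1-\bar\eta)(I^{id}+Rc)\\
&\ge(1-\bar\eta)I^{id}+\bar\eta\,c.
\end{aligned}$$

Subtracting $c$ and using (3) gives (2) with $\bar\eta$ in place of $\rho$, which implies (1). $\blacksquare$
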